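# Online Inventory Control with Features and Biased Gradients: Removing the Exponential Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider lost-sales inventory control with carry-over, in which the manager sees features and sales but not demand. The features and the demand distributions may evolve in an arbitrary, unknown way. We assume only that demands and their conditional densities are bounded, and that the optimal base-stock level is linear in the features. We give a polynomial-time algorithm whose regret against the optimal dynamic policy is $O(\sqrt{nT\log T})$ over $T$ periods, where $n$ is the number of periods in a season. The constant depends on neither $n$ nor the number of features. In contrast, the gradient method for sequentially convex functions can lose a constant in each of $2^n$ seasons. Our constant is exponential in a condition number of the single-period problem. We show that it becomes polynomial if computation is unrestricted, and that no efficient statistical query algorithm can make it polynomial.

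## 1 Introduction

Firms increasingly compute base-stock levels from features such as prices, weather and forecasts. When leftover stock perishes, learning a linear rule is a convex problem. When it is carried over, the cost is no longer convex in the parameters, because the marginal cost of a unit depends on later decisions that have not yet been learned.

Huh and Rusmevichientong (2014) addressed this difficulty in a model without features. They observed that each decision is a convex problem once the later decisions are optimal, and that errors in the later decisions only bias the gradient. In their analysis, the bias grows by a factor of $1+KM$ per period, where $K$ bounds demand and $M$ bounds its density. Their regret bound is therefore exponential in the season length $n$. They close by asking for a broader class of objectives and for ways to reduce the bias.

Without features, one can avoid the bias by estimating each demand distribution. With features, the same distribution may never be seen twice. This paper asks whether a model for the optimal decision alone suffices for efficient learning. We obtain three results.

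1. **It suffices.** A polynomial-time algorithm has square-root regret against the optimal dynamic policy, with no exponential dependence on the horizon (Theorem 4.1). It needs no demand model, stationarity, mixing, strong convexity or end-of-season disposal.
2. **The exponential growth of the bias is real.** With one feature and uniform demands, the original gradient method can fail for $2^n$ seasons (Proposition 6.1).
3. **A computational barrier remains, governed by a condition number $\kappa$ rather than by the horizon.** The constant in Theorem 4.1 is $\exp(O(\kappa^2))$. An inefficient algorithm reduces it to a polynomial (Theorem 5.1), whereas efficient statistical query algorithms need $\exp(\kappa^{\Omega(1)})$ (Theorem 6.1).

The method rests on an asymmetry: suboptimal future decisions can only make today's marginal cost look too low. We therefore compare each decision with the optimal one through a function that saturates on the side of overstocking. We also let each gradient estimate inherit the weight of the earlier estimates that it can bias. The biases then telescope.

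Section 2 gives an inequality for delayed feedback, and Section 3 reduces the inventory problem to online linear prediction. Sections 4 and 5 apply the reduction. Section 6 contains the lower bounds.

## 2 Preliminaries: Online Linear Prediction with Delayed Feedback

The gradient for a stocking decision is revealed gradually, while the marginal unit stays on the shelf. Zinkevich (2003) analyzed online gradient descent, and Langford et al. (2009) allowed delays. We use the following form of their standard argument, proved in Appendix A. Here $v_{s,t}$ is the feedback on decision $s$ that arrives in period $t$.

**Theorem 2.1 (Delayed Feedback).** *Let $\Psi$ be a differentiable convex function on a normed space, with $\Psi(0)=0$ and $\|\nabla\Psi(S)-\nabla\Psi(S')\|_*\le\eta\|S-S'\|$. Let the vectors $v_{s,t}$, $1\le s\le t\le T$, vanish when $t\ge s+L$, and suppose $\sum_s\|v_{s,t}\|\le m_t$. Put $S_t=\sum_{j\le t}\sum_s v_{s,j}$, with $S_t=0$ for $t\le0$. Then*
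$$\Psi(S_T)-\sum_{s,t}\langle\nabla\Psi(S_{s-2}),v_{s,t}\rangle\le 2\eta L\sum_t m_t^2 .$$

## 3 A General Theory for One-Sided Bias

### 3.1 Model

As in Song and Zipkin (1993), demand is driven by an exogenous *world process* $\omega_1,\dots,\omega_{T+1}$. We allow this process to have an arbitrary law, and write $\omega^t=(\omega_1,\dots,\omega_t)$. Given the whole process, the demands are independent. Each $D_t$ lies in $[0,K]$ and has a density, bounded by $M$, that depends only on $\omega^{t+1}$. In particular, demands may be strongly dependent unconditionally.

Period $t$ proceeds as follows.

1. The manager sees the stock $I_t$, with $I_1=0$, and features $x_t$ that are determined by $\omega^t$.
2. She raises the stock to $y_t\in[I_t,K]$.
3. She incurs the cost $(y_t-D_t)^++b(D_t-y_t)^+$ and observes only $\min\{y_t,D_t\}$. The holding cost is normalized to one.
4. The next stock is $I_{t+1}=\chi_t(y_t-D_t)^+$. The observed flag $\chi_t\in\{0,1\}$ is determined by $\omega^{t+1}$, and $\chi_t=0$ means that leftovers are discarded.

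We allow a world-dependent convex terminal cost $V_{T+1}$ with $0\le V'_{T+1}(y)\le 2M(y+K)$. It may be zero, or the value function of a longer problem.

Let $\mathcal F_t=\sigma(\omega^t,D_1,\dots,D_{t-1})$. The **regret** is the manager's expected total cost minus that of the best $(\mathcal F_t)$-adapted policy. This benchmark knows all distributions and sees the world process.

Define the condition number $\kappa$ and two auxiliary constants by
$$\kappa=1+b+4KM,\qquad \epsilon=\frac1{20\kappa},\qquad L=\lceil 6KM+2\log_2T\rceil .$$
Note that $KM\ge1$.

Let $g_t(y)$ be the optimal expected cost from period $t$ onward when $y_t=y$, and let $V_t(I)=\min_{y\ge I}g_t(y)$. Put
$$q_t(y)=1-(1+b)\mathbf 1\{D_t\ge y\},\qquad \sigma_t(y)=\chi_t\mathbf 1\{D_t<y\}.$$
The usual backward induction shows that $g_t$ is convex and determined by $\omega^t$. Its derivative $\gamma_t$ satisfies $V_t'=\gamma_t^+$ and, with $\gamma_{T+1}=V'_{T+1}$,
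$$\gamma_t(y)=E\big[q_t(y)+\sigma_t(y)\,\gamma_{t+1}^+(y-D_t)\mid\mathcal F_t\big].\tag{1}$$

**Lemma 3.1 (Marginal Costs).** *On $[0,K]$, the function $\gamma_t$ is nondecreasing and $\kappa M$-Lipschitz, takes values in $[-b,4KM]$, and has a zero.*

The proof is in Appendix B. Every zero of $\gamma_t$ is an optimal base-stock level. We write $z_t^*$ for any choice of zero that is determined by $\omega^t$.

### 3.2 Algorithm and Main Result

The algorithm follows imaginary marginal units, which we call *probes*. Probe $s$ is created in period $s$. While active in period $t$, it has a level $Y_{s,t}$ and a weight $w_{s,t}$. Inactive probes have weight zero. Let $W_t=\sum_sw_{s,t}$ and $W_0=0$.

> **Weighted Probe Algorithm**
>
> **Input:** A number $\delta\in(0,\epsilon]$, and a learner that chooses $Z_t\in[0,K]$ from the current features and the data of periods $1,\dots,t-2$.
>
> **Description:** In period $t$:
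>
> 1. Delete every probe with $\sigma_{t-1}(Y_{s,t-1})=0$. Each survivor gets the level $I_{s,t}=Y_{s,t-1}-D_{t-1}$ and the weight $w'_s=(1-2\epsilon W_{t-1})w_{s,t-1}$.
> 2. Survivors with $I_{s,t}>Z_t$ *continue*, with $Y_{s,t}=I_{s,t}$ and $w_{s,t}=w'_s$.
> 3. The other survivors are *merged* into a new probe at level $Y_{t,t}=Z_t$. Its weight is their total weight plus $\epsilon W_{t-1}+\delta$.
> 4. Order up to $y_t=\max\{I_t,Z_t\}$. Report $w_{s,t}\,q_t(Y_{s,t})$ to the learner for each active probe $s$.

By induction, every active probe has level at most $y_t$, so all steps can be carried out from sales data. Also $W_t\le1$, because $W\mapsto(1-2\epsilon W)W+\epsilon W+\delta$ is increasing on $[0,1]$ and is at most one at $W=1$.

**Definition 3.1 (Comparison Function).** A bounded function $\phi:[-K,K]\to\mathbb R$ is a *comparison function* if
$$\frac{Mu}{\epsilon+Mu}\le\phi(u)\le1\quad(u\ge0),\qquad\qquad \phi(u)\le-\frac{\min\{M|u|,1\}}{\epsilon}\quad(u\le0).$$

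Fix such a function. Put $u_t=Z_t-z_t^*$, $\phi_t=\phi(u_t)$, and
$$\mathcal T=\sum_{s\le t\le T}w_{s,t}\,q_t(Y_{s,t})\,\phi_s .$$
This is the learner's linearized regret, with $\phi(Z_s-z_s^*)$ in place of $Z_s-z_s^*$.

**Theorem 3.1 (The Bias Does Not Accumulate).** *For every learner and every comparison function,*
$$\frac{\delta}{2K}\,\mathrm{Regret}+\frac12E\sum_{t=1}^TW_t^2\le E\,\mathcal T+\kappa+10\kappa^2\delta^2T .$$
*In particular, suppose that $E\,\mathcal T+\kappa\le A+\frac12E\sum_tW_t^2$ and $\delta=\min\{\epsilon,\kappa^{-1}\sqrt{A/T}\}$. Then $\mathrm{Regret}\le22K\kappa\sqrt{AT}$.*

**Proof.** Let $X_t=\phi_t\gamma_t(Z_t)$, which is nonnegative. Throughout, $W$ abbreviates $W_{t-1}$.

*Step 1: the regret.* Telescoping the dynamic program and using convexity gives
$$\mathrm{Regret}=E\sum_t\big[g_t(y_t)-V_t(I_t)\big]\le E\sum_t\big[g_t(Z_t)-g_t(z_t^*)\big]\le E\sum_t\gamma_t(Z_t)u_t .\tag{2}$$
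Definition 3.1 and $1/M\le K$ imply $|u|\le2K|\phi(u)|$. Hence $\mathrm{Regret}\le2K\,E\sum_tX_t$.

*Step 2: the bias.* Apply (1) to each active probe and collect the terms that involve $\gamma_t$. Those involving $\gamma_{T+1}$ total at least $-\kappa$, because $\phi\le1$. Thus
$$E\,\mathcal T+\kappa\ge E\sum_t\Big[\sum_{\text{active}}w_{s,t}\phi_s\gamma_t(Y_{s,t})-\sum_{\text{survivors}}w_{s,t-1}\phi_s\gamma_t^+(I_{s,t})\Big].$$
Replacing $w_{s,t-1}$ by $w_s'$ costs at most $2\epsilon\kappa W^2$. Using $\phi_s\le1$ again, the bracket is at least
$$(\epsilon W+\delta)X_t-2\epsilon\kappa W^2+\sum_{\text{merged}}w'_s\big(X_t-\gamma_t^+(I_{s,t})\big)-\sum_{\text{continuing}}w'_s\gamma_t^-(I_{s,t}),\tag{3}$$
where $\gamma^-=\gamma^+-\gamma$. Define
$$J_t=\sum_{\text{merged}}w'_s\big(\gamma_t^+(Z_t)-\gamma_t^+(I_{s,t})\big)\ge0 .$$

Condition on $\mathcal F_{t-1}$ and $\omega_t$. This fixes $\gamma_t$, $Z_t$, $z^*_t$ and the weights $w'_s$, while each $Y_{s,t-1}-D_{t-1}$ still has density at most $M$. There are two cases.

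- If $u_t<0$, then $J_t=0$ and the first sum in (3) is nonnegative. A continuing probe has $\gamma_t^-(I_{s,t})\le|\gamma_t(Z_t)|\mathbf 1\{Z_t<I_{s,t}<z_t^*\}$. So the second sum has mean at most $W|\gamma_t(Z_t)|\min\{M|u_t|,1\}\le\epsilon WX_t$.
- If $u_t\ge0$, the second sum vanishes. The first equals $\phi_tJ_t-(1-\phi_t)\sum_{\text{merged}}w'_s\gamma_t^+(I_{s,t})$. A merged probe has $\gamma_t^+(I_{s,t})\le\gamma_t(Z_t)\mathbf 1\{z_t^*<I_{s,t}\le Z_t\}$. Since $Mu_t(1-\phi_t)\le\epsilon\phi_t$, the subtracted term has mean at most $\epsilon WX_t$.

In both cases, the term $\epsilon WX_t$ in (3) covers the loss. Therefore
$$E\,\mathcal T+\kappa\ge E\sum_t\big[\delta X_t+\phi_t^+J_t-2\epsilon\kappa W_{t-1}^2\big].\tag{4}$$
When $u_t\ge0$, Lemma 3.1 gives $(1-\phi_t)J_t\le W\kappa Mu_t(1-\phi_t)\le\epsilon\kappa W$. Hence, in both cases,
$$J_t\le\phi_t^+J_t+\epsilon\kappa W .\tag{5}$$

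*Step 3: the weights.* Let $\Lambda_t=\sum_sw_{s,t}\big(1+b+\gamma_t^+(Y_{s,t})\big)$, so that $W_t\le\Lambda_t\le\kappa W_t$. By (1),
$$E\big[\sigma_t(y)\big(1+b+\gamma_{t+1}^+(y-D_t)\big)\mid\mathcal F_t\big]\le b+\gamma_t(y)\le\big(1+b+\gamma_t^+(y)\big)-1 .$$
Merging adds $J_t$ to $\Lambda_t$, and the new weight adds at most $\kappa(\epsilon W+\delta)$. With (5), this gives
$$E[\Lambda_t\mid\mathcal F_{t-1}]\le\Lambda_{t-1}-(1-2\epsilon\kappa)W+\kappa\delta+E[\phi_t^+J_t\mid\mathcal F_{t-1}].$$
Multiply by $\min\{1,(1+\epsilon)W+\delta\}$. This factor is $\mathcal F_{t-1}$-measurable and is at least both $W$ and $W_t$. We obtain
$$E[W_t\Lambda_t-W\Lambda_{t-1}]\le E\big[\phi_t^+J_t-(1-3\epsilon\kappa)W^2+3\kappa\delta W+\kappa\delta^2\big].$$
Now use $3\kappa\delta W\le W^2/4+9\kappa^2\delta^2$, sum over $t$, and note that $W_T\Lambda_T\ge W_T^2$:
$$E\sum_t\phi_t^+J_t\ge\Big(\frac34-3\epsilon\kappa\Big)E\sum_{t=1}^TW_t^2-10\kappa^2\delta^2T .$$
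Substitute this into (4). Since $\frac34-5\epsilon\kappa=\frac12$, Step 1 yields the first assertion.

The second assertion follows by substitution when $\delta=\kappa^{-1}\sqrt{A/T}$. Otherwise $\epsilon<\kappa^{-1}\sqrt{A/T}$, and (2) gives $\mathrm{Regret}\le\kappa KT\le20K\kappa\sqrt{AT}$. ∎

To apply Theorem 2.1, we need a bound on the delays. It is proved in Appendix B.

**Lemma 3.2 (Short Delays).** *With probability at least $1-1/T$, no probe $s$ is active in a period $t\ge s+L$.*

## 4 Application I: Base-Stock Levels That Are Linear in the Features

Ban and Rudin (2019) studied linear ordering rules for a single period. Ding et al. (2024) added censoring and carry-over under a linear demand model. Hihat et al. (2023) allow general demand sequences, and compare with a constant stocking level.

Without features, Xie et al. (2024) obtain horizon-free generalization bounds from uncensored data. Han et al. (2026) obtain the optimal regret $\tilde\Theta(\sqrt{nT})$, in our notation, from censored data by estimating the $n$ demand distributions. For gradient methods, Bhandari and Russo (2024) rule out suboptimal stationary points, and Chen et al. (2024) obtain polynomial rates under strong convexity conditions.

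To our knowledge, no earlier algorithm competes with the optimal dynamic policy, with polynomial dependence on the horizon and the dimension, when only that policy is modeled.

### 4.1 Model and Main Result

The features consist of a label $i_t\in\{1,\dots,n\}$, such as the position in the season, and a vector $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. We call the instance **linear** if there are vectors $\theta_1,\dots,\theta_n$ of norm at most $K$ such that $z_t^*=\langle\theta_{i_t},x_t\rangle$ is an optimal base-stock level in every period. One may enlarge $K$ to accommodate the norms. The inventory model of Huh and Rusmevichientong (2014) is a special case, with $x_t\equiv1$.

**Theorem 4.1 (Efficient Learning).** *There is a learner for which, on every linear instance, the Weighted Probe Algorithm satisfies*
$$\mathrm{Regret}\le40K\kappa^2e^{5\kappa^2}\sqrt{nLT}.$$
*Period $t$ takes $O(td)$ arithmetic operations, exponentials and logarithms.*

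**Dependence on Problem Parameters:** Here $K$ bounds the demand of a single period, so $\kappa$ need not grow with the season length. The learner uses only inner products of features, so $x_t$ may also lie in a reproducing kernel Hilbert space. The factor $e^{5\kappa^2}$ is very large, and we return to it in Sections 5 and 6.

### 4.2 Proof of Theorem 4.1

The learner runs gradient descent on a linear model for the *exponential* of the base-stock level. Enlarging a linear class through a kernel follows Shalev-Shwartz et al. (2011), and the treatment of the boundary follows Cutkosky (2020).

Let $\nu=KM/\epsilon\le5\kappa^2$, and let $\phi(u)=1-e^{-\nu u/K}$. The inequality $e^v\ge1+v$ shows that $\phi$ is a comparison function.

Let $\Phi(x)=\bigoplus_{j\ge0}(\nu^j/j!)^{1/2}x^{\otimes j}$, so that $\langle\Phi(x),\Phi(x')\rangle=e^{\nu\langle x,x'\rangle}$. Take $n$ orthogonal copies of this space, and let $\Phi_t$ be $\Phi(x_t)$ placed in copy $i_t$. The vector $\Theta=(\Phi(\theta_i/K))_{i\le n}$ satisfies
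$$\|\Theta\|^2\le ne^\nu,\qquad F_t^*:=\langle\Theta,\Phi_t\rangle=e^{\nu z_t^*/K}\in[1,e^\nu].$$

Set $\eta=1/(4L\kappa^2e^\nu)$. The learner computes $F_t=-\eta\langle S_{t-2},\Phi_t\rangle$ and its projection $\bar F_t$ onto $[1,e^\nu]$, and chooses
$$Z_t=(K/\nu)\log\bar F_t .$$
To define $S_t$, let $a_{s,t}=w_{s,t}q_t(Y_{s,t})/\bar F_s$. Put $\tilde a_{s,t}=a_{s,t}$ if $a_{s,t}(F_s-\bar F_s)\ge0$, and $\tilde a_{s,t}=0$ otherwise. Then $S_t$ is as in Theorem 2.1, with $v_{s,t}=\tilde a_{s,t}\Phi_s$. Computing $F_t$ takes at most $t$ kernel evaluations.

Since $\phi_s=(\bar F_s-F_s^*)/\bar F_s$, we have $\mathcal T=\sum a_{s,t}(\bar F_s-F_s^*)$. We claim that
$$a_{s,t}(\bar F_s-F_s^*)\le\tilde a_{s,t}(F_s-F_s^*).$$
This is clear if $a_{s,t}(F_s-\bar F_s)\ge0$. Otherwise the left side is nonpositive, because $(F_s-\bar F_s)(\bar F_s-F_s^*)\ge0$.

On the event of Lemma 3.2, apply Theorem 2.1 with $\Psi(S)=\eta\|S\|^2/2$ and $m_t=\kappa e^{\nu/2}W_t$. This gives
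$$\mathcal T\le2\eta L\sum_tm_t^2-\frac\eta2\|S_T\|^2-\langle\Theta,S_T\rangle\le\frac12\sum_tW_t^2+2nL\kappa^2e^{2\nu}.$$
Off that event, $\mathcal T\le\kappa e^\nu T$. Theorem 3.1 therefore applies with $A=3nL\kappa^2e^{2\nu}$. ∎

## 5 Application II: General Policy Classes

The same reduction has polynomial constants if we can enumerate the candidate rules. It also shows that approximation error is not amplified over the horizon. The learner combines exponential weights with the root-finding step of defensive forecasting (Vovk et al., 2005).

**Theorem 5.1 (Polynomial Constants).** *Let $\Pi$ be a set of $N\ge2$ maps from features to $[0,K]$. Suppose that, for a known $\zeta$, some $\pi^*\in\Pi$ satisfies $|\pi^*(x_t)-z_t^*|\le\zeta$ for all $t$. Then a suitable learner achieves*
$$\mathrm{Regret}=O\Big(K\kappa^3\big(\sqrt{LT\log N}+M\zeta T\big)\Big).$$

**Proof.** Let $\phi(u)$ be the projection of $Mu/\epsilon$ onto $[-1/\epsilon,1]$. On $\mathbb R^\Pi$ with the maximum norm, take
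$$\Psi(S)=\frac1\eta\log\Big(\frac1N\sum_\pi e^{\eta S_\pi}\Big),\qquad v_{s,t}=w_{s,t}q_t(Y_{s,t})\big(\phi(Z_s-\pi(x_s))\big)_{\pi\in\Pi},$$
with $\eta=1/(3200L\kappa^4)$. Let $p=\nabla\Psi(S_{t-2})$, and choose $Z_t\in[0,K]$ so that $\sum_\pi p_\pi\phi(Z_t-\pi(x_t))=0$. Such a point exists by continuity.

All inner products in Theorem 2.1 now vanish, and we may take $m_t=20\kappa^2W_t$. On the event of Lemma 3.2,
$$(S_T)_{\pi^*}\le3200L\kappa^4\log N+\tfrac14\sum_tW_t^2 .$$
Since $\phi$ is $(M/\epsilon)$-Lipschitz,
$$\mathcal T-(S_T)_{\pi^*}\le20\kappa^2M\zeta\sum_tW_t\le\tfrac14\sum_tW_t^2+400\kappa^4M^2\zeta^2T .$$
Off that event, $\mathcal T\le20\kappa^2T$. Apply Theorem 3.1 with $A=\kappa^4(3300L\log N+400M^2\zeta^2T)$. ∎

For linear instances, take a net of parameters with $\zeta=1/(M\sqrt T)$ and project its predictions onto $[0,K]$. The regret is then $O\big(K\kappa^3\sqrt{ndLT\log(\kappa T)}\big)$. This is polynomial in every parameter, but the running time is exponential.

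## 6 Lower Bounds

### 6.1 The Original Gradient Method

Suppose that period $i$ of an $n$-period season uses the level $z_i=c_i+\theta_ix_i$, where the scalars $c_i$ and $x_i$ are announced before the season. Let $G_i$ be the estimator of Huh and Rusmevichientong (2014): the marginal cost of a unit that starts at level $z_i$, accumulated until the next order or stockout. By the chain rule, their update after season $\ell$ becomes $\theta_i\leftarrow\theta_i-\eta_\ell x_iG_i$, projected onto $[-1,1]$. We start from $\theta_i=1/2$.

**Proposition 6.1 (Exponential Amplification).** *Let $n\ge2$, $b=3$, $K=20$ and $M=1$. For any fixed step sizes $\eta_\ell\le1/400$, there is a fixed sequence of seasons with independent uniform demands for which $\theta=0$ is optimal, and the method has regret greater than one in each of the first $2^n$ seasons.*

The proof is in Appendix C.1. Step sizes that tend to zero can first be brought below $1/400$ by seasons with $x=0$.

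### 6.2 Statistical Query Algorithms

Suppose now that seasons are independent and identically distributed. A *statistical query* algorithm (Kearns, 1998) adaptively chooses functions of a season with values in $[-1,1]$, and receives their expectations up to a tolerance. The model covers methods that use approximate population gradients, in any parametrization. We let the queries depend on the uncensored demands, and we let the output be any nonanticipating policy based on features and past demands.

**Theorem 6.1 (A Computational Barrier).** *Fix an integer $A\ge1$. For every large $k$, with $\Delta=k^{-11k}$, there is a finite family of linear instances with the following properties.*

*(a) Each has one label, $b=1$, $d=K=k^{352A}$, $M=4k^2$, and seasons of at most $k^2$ periods.*

*(b) Consider any algorithm that makes at most $\Delta^{-A}$ queries of tolerance $\Delta^A$. For some instance and some valid answers, its output is more than $\Delta$ from optimal per season, with probability at least $1/2$.*

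On these instances, $d$ and $\kappa$ are polylogarithmic in $1/\Delta$. Theorem 5.1 thus reaches average regret $\Delta$ after $\Delta^{-2}\,\mathrm{polylog}(1/\Delta)$ periods. Now suppose that an algorithm's query count and inverse tolerance are at most $C(\kappa)(d/\Delta)^{A-1}$. Theorem 6.1 forces $C(\kappa)\ge e^k$ on these instances, and $e^k=\exp(\kappa^{\Omega(1/A)})$.

### 6.3 Proof of Theorem 6.1

We first build a season in which fixed base-stock levels are suboptimal, although no low-degree polynomial in the optimal levels detects this. We then conceal the optimal levels along an unknown direction, using the method of Diakonikolas et al. (2017).

**Demands.** Let $n=k^2$ be the maximal season length. Put $R=80nk^2$ and $c_t=R+2+2(n-t)$. A season ends after a random period $\tau\le n$, and leftovers are then discarded. Each demand is independent uniform noise on $[0,1/(4n)]$, except that a random amount $B$ is added in period $\tau$. For $t\le\tau$, let
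$$G_t(y)=\tau-t+\operatorname{sign}(y-B).$$
Apart from the noise, this is the marginal cost of holding a unit from level $y$ until the season ends.

**Lemma 6.1 (Moving Mass Away from the Origin).** *Let $e=\pm1$ and $|s^\circ|\le2n$. There are finitely supported signed measures $\lambda^-$ on $[-R,-2n]$ and $\lambda^+$ on $[2n,R]$, each of total variation at most $1/20$, such that*
$$\int P\,d\lambda^\pm=\frac e2\big(P(0)-P(s^\circ)\big)$$
*for every polynomial $P$ of degree at most $k$.*

**A latent process.** The state in period $t$ is a sign $e$ and an index $m\le t$. Initially, $e$ is uniform and $m=1$. Put $s^\circ=-2$ if $e=1$, and $s^\circ=c_m+2-c_t$ if $e=-1$. Take $\lambda^\pm$ from Lemma 6.1. One of the following moves is drawn, and it determines a displacement $s_t$.

- *Error*, with probability $1/2$. Here $s_t=s^\circ$ and $\tau=t$. The amount $B$ is uniform on $\{0,c_t-1\}$ if $e=1$, and on $\{c_m+1,3R\}$ if $e=-1$.
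- *Low move* to an atom $s$ of $\lambda^-$, with probability $4|\lambda^-(s)|$. Here $s_t=s$. With probability $1/2$, the season continues in state $(\operatorname{sign}\lambda^-(s),m)$. Otherwise $\tau=t$ and $B=3R$.
- *High move* to an atom $s$ of $\lambda^+$, with probability $2|\lambda^+(s)|/p$. Here $s_t=s$. With probability $p$, the season continues in state $(-\operatorname{sign}\lambda^+(s),t+1)$. Otherwise $\tau=t$ and $B=3R$. We set $p=1/(2+\mu)$, where $\mu$ is the mean of $G_{t+1}(c_t)$ from that next state.
- *Idle move*, with the remaining probability. Here $s_t=0$, $\tau=t$, and $B$ is uniform on $\{0,3R\}$.

Low and high moves are omitted in period $n$, so the definition proceeds backward from that period. We put $s_t=0$ for $t>\tau$.

**Lemma 6.2 (Undetectable Errors).**

*(a) The process is well defined, and $\Pr(\tau=n)\le5^{1-n}$.*

*(b) For every $t\le n$ and every polynomial $P$ of degree at most $k$ in $s_1,\dots,s_{\min\{t,n-1\}}$, we have $E[P\,G_t(c_t)\mathbf 1\{\tau\ge t\}]=0$.*

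*(c) Suppose that each move, but not its random outcome, is revealed before ordering. Then every level within $1/4$ of $c_t+s_t$ is optimal, and the base-stock levels $c_t$ have regret at least $1/4$.*

**Features.** Let $\mathcal N_k$ be the standard normal law conditioned on $[-k,k]$. Define the Hermite polynomials $H_j$ by $e^{ay-a^2/2}=\sum_ja^jH_j(y)$. Let $\tilde H_0=1$, and for $j\ge1$ let $\tilde H_j$ be $H_j$ minus its mean under $\mathcal N_k$. With $\mathbf a=4k(s_1,\dots,s_{n-1})$, put
$$\tilde Q(\mathbf a,\xi)=\sum_{|\alpha|\le k}\mathbf a^\alpha\prod_{t<n}\tilde H_{\alpha_t}(\xi_t),\qquad \rho=k^{-10k}.$$
The law of $(\xi_1,\dots,\xi_n,\tau,B)$ is the sum of two measures.

- The *rare part* has mass $\rho$. It runs the latent process and sets each $\xi_t$ equal to $4ks_t$ plus independent $\mathcal N_k$ noise.
- The *common part* has density $1-\rho E[\tilde Q(\mathbf a,\xi)\mid\tau,B]$ with respect to the product of $\mathcal N_k^{\otimes n}$ and the latent law of $(\tau,B)$. The expectation is over $\mathbf a$.

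For a unit vector $v\in\mathbb R^{d-1}$, let $\tilde x_t=\xi_tv+\xi_t^\perp$. Here the $\xi_t^\perp$ are independent standard Gaussian vectors in $v^\perp$, conditioned to have norm at most $2\sqrt d$. The feature vector is $x_t=(c_t,\tilde x_t)/(3\sqrt d)$.

Before period $t$, the world process has revealed the part, the vectors $x_1,\dots,x_t$ and, in the rare part, the moves through period $t$. Whether $\tau=t$, and if so the value of $B$, is revealed with $\omega_{t+1}$.

Let $P_v$ be the resulting law of the features and demands. Under the reference law $P_0$, the pair $(\tau,B)$ has its latent law, and the $\tilde x_t$ are standard Gaussian and independent of everything else. Let $J_0$ be the cost of the levels $c_t$ under $P_0$.

**Lemma 6.3 (Validity).** *For large $k$, each $P_v$ is a linear instance whose optimal cost is at most $J_0-\rho/4$. Under $P_0$, the optimal cost is $J_0$.*

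**Lemma 6.4 (Indistinguishability).** *Let $\vartheta=d^{-k/32}=\Delta^A$. For large $k$, there is a finite set $\mathcal V$ of unit vectors such that, for any $f$ with $|f|\le1$, the inequality $|E_vf-E_0f|>\vartheta$ holds for at most a fraction $8\vartheta^2$ of $v\in\mathcal V$.*

The four lemmas are proved in Appendix C.

To prove the theorem, fix the algorithm's random choices and answer each query $f$ by $E_0f$. Treat the cost of the resulting policy, divided by $nK$, as one more query. By Lemma 6.4, all these answers are valid for all but a fraction $16\vartheta$ of $v\in\mathcal V$. For such $v$, Lemma 6.3 shows that the policy costs at least $J_0-nK\vartheta$. Its excess over the optimum is therefore at least $\rho/4-nK\vartheta$, which exceeds $\Delta$ for large $k$. Averaging over the random choices completes the proof. ∎

## 7 Conclusion

A linear model for the optimal base-stock level is enough to learn the optimal inventory policy from sales in polynomial time. The gradient bias caused by learning all periods at once need not compound over the horizon. The computational cost that remains is governed by the condition number.

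Several questions are open. Our lower bound is confined to statistical queries, and its power of $\kappa$ does not match that of Theorem 4.1. Step 3 of the proof of Theorem 3.1 uses a positive holding cost, so capacity allocation would need a further idea. It would also be useful to know which conditions on the shape of demand permit both polynomial time and polynomial constants.

## References

Ban, G.-Y., and C. Rudin. 2019. The Big Data Newsvendor: Practical Insights from Machine Learning. *Operations Research* 67 (1).

Bhandari, J., and D. Russo. 2024. Global Optimality Guarantees for Policy Gradient Methods. *Operations Research*. arXiv:1906.01786.

Chen, X., Y. Hu, and M. Zhao. 2024. Landscape of Policy Optimization for Finite Horizon MDPs with General State and Action. arXiv:2409.17138.

Cutkosky, A. 2020. Parameter-Free, Dynamic, and Strongly-Adaptive Online Learning. *ICML*.

Diakonikolas, I., D. M. Kane, and A. Stewart. 2017. Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures. *FOCS*.

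Ding, J., W. T. Huh, and Y. Rong. 2024. Feature-Based Inventory Control with Censored Demand. *Manufacturing & Service Operations Management*.

Han, Y., X. Fan, J. Zhang, and Z. Zhou. 2026. Towards Optimal Inventory Control under Censored Demand: A Biased Sample-Average Approximation Approach. arXiv:2609.39397.

Hihat, M., S. Gaïffas, G. Garrigos, and S. Bussy. 2023. Online Inventory Problems: Beyond the i.i.d. Setting with Online Convex Optimization. *NeurIPS*.

Huh, W. T., and P. Rusmevichientong. 2014. Online Sequential Optimization with Biased Gradients: Theory and Applications to Censored Demand. *INFORMS Journal on Computing* 26 (1).

Kearns, M. 1998. Efficient Noise-Tolerant Learning from Statistical Queries. *Journal of the ACM* 45 (6).

Langford, J., A. J. Smola, and M. Zinkevich. 2009. Slow Learners Are Fast. *NIPS*.

Shalev-Shwartz, S., O. Shamir, and K. Sridharan. 2011. Learning Kernel-Based Halfspaces with the 0-1 Loss. *SIAM Journal on Computing* 40 (6).

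Song, J.-S., and P. Zipkin. 1993. Inventory Control in a Fluctuating Demand Environment. *Operations Research* 41 (2).

Sutton, R. S., A. R. Mahmood, and M. White. 2016. An Emphatic Approach to the Problem of Off-Policy Temporal-Difference Learning. *Journal of Machine Learning Research* 17. (Passing weight to the estimates on which others rely, as in Section 3.2, is modeled on their emphatic weights.)

Vovk, V., A. Takemura, and G. Shafer. 2005. Defensive Forecasting. *AISTATS*.

Xie, Y., W. Ma, and L. Xin. 2024. VC Theory for Inventory Policies. arXiv:2404.11509.

Zinkevich, M. 2003. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. *ICML*.

## Appendices

## A Proof of Theorem 2.1

By convexity, $\Psi(S_t)-\Psi(S_{t-1})\le\sum_s\langle\nabla\Psi(S_t),v_{s,t}\rangle$. If $v_{s,t}\ne0$, then $\|S_t-S_{s-2}\|\le\sum_{j=t-L}^tm_j$, where $m_j=0$ for $j\le0$. Hence
$$\Psi(S_t)-\Psi(S_{t-1})-\sum_s\langle\nabla\Psi(S_{s-2}),v_{s,t}\rangle\le\eta m_t\sum_{j=t-L}^tm_j .$$
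Sum over $t$, and use $2m_tm_j\le m_t^2+m_j^2$ and $L+1\le2L$. ∎

## B Proof of Lemmas in Section 3

### B.1 Proof of Lemma 3.1

A nonnegative random variable with density at most $M$ has mean at least $1/(2M)$. If $\gamma_{t+1}(y)\le2M(y+K)$ on $[0,K]$, then (1) gives
$$\gamma_t(y)\le1+2M\,E[y-D_t+K\mid\mathcal F_t]\le2M(y+K).$$
The upper bound follows by induction.

Next, write $\gamma_t(y)=-b+E[\psi(y-D_t)\mid\mathcal F_t]$, where $\psi(w)=\mathbf 1\{w>0\}(1+b+\chi_t\gamma_{t+1}^+(w))$. Given $\omega^{t+1}$, this is a fixed nondecreasing function with values in $[0,\kappa]$. Its convolution with a density bounded by $M$ is nondecreasing and $\kappa M$-Lipschitz. Finally, $\gamma_t(0)=-b$ and $\gamma_t(K)\ge1$. ∎

### B.2 Proof of Lemma 3.2

If probe $s$ is active in period $s+L$, then $D_s+\dots+D_{s+L-1}<K$. Given the world process, this event has probability at most
$$\frac{(KM)^L}{L!}\le\Big(\frac{eKM}L\Big)^L\le2^{-L}\le T^{-2}.$$
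Take a union bound over $s$. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 6.1

Index the periods forward. Let $D_i$ be uniform on $[c_i-\frac34,c_i+\frac14]$, with every $c_i\ge1$. The level $c_i$ is the newsvendor quantile and leaves at most $3/4$ units. By (1), it is optimal.

In a season of *type $j$*, all periods have $(c_i,x_i)=(1,0)$, with the following exceptions.

- If $j=1$, then $(c_1,x_1)=(8,-8)$.
- If $j>1$, then $x_{j-1}=24$ and $(c_j,x_j)=(24\theta_{j-1}+\frac32,-8)$.

Suppose that all $\theta_i$ lie in $[\frac14,\frac34]$. Then $0\le z_j\le c_j-2$, so $G_j=-3$, and $\theta_j$ falls by $24\eta_\ell$. If $j>1$, the stock left after period $j-1$ lies in $[c_j-\frac74,c_j-\frac34]$. It exceeds $z_j$ and is sold in period $j$. Hence $G_{j-1}=-2$, and $\theta_{j-1}$ rises by $48\eta_\ell$.

In either case, the stock in period $j$ is at most $c_j-\frac34$. By the identity in (2), the season's regret is at least $\int_{c_j-3/4}^{c_j}|\gamma_j|=9/8$.

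In each season, let $i$ be the largest index below $n$ with $\theta_i<\frac12$, and use type $i+1$. If there is no such index, use type 1. The iterates are deterministic, so this sequence can be fixed in advance.

The rule keeps $\theta_i\in[0.44,0.62]$ for $i<n$, and $\theta_n$ never rises. The sum $\sum_i2^{i-1}\theta_i$ changes only in seasons of type 1, when it falls by at most $0.06$. During the first $2^n$ seasons, therefore,
$$2^{n-1}\big(\theta_n-\tfrac12\big)\ge-0.12\cdot2^{n-1}-0.06\cdot2^n .$$
Thus $\theta_n\ge0.26$, and all parameters remain in $[\frac14,\frac34]$. ∎

### C.2 Proof of Lemma 6.1

Markov's inequality states that a polynomial of degree at most $k$ on an interval of length $\ell$ satisfies $\max|P'|\le(2k^2/\ell)\max|P|$.

Suppose $|P|\le1$ on $[2n,R]$, and let $P^*$ be the maximum of $|P|$ on $[-2n,R]$. Then $P^*\le1+8nk^2P^*/R$, so $P^*\le2$. It follows that $|P(0)-P(s^\circ)|\le8nk^2/R=1/10$.

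The required functional therefore has norm at most $1/20$ with respect to the maximum norm on $[2n,R]$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations, which yields $\lambda^+$. Reflection yields $\lambda^-$. ∎

### C.3 Proof of Lemma 6.2

(a) The index $m$ never decreases. Hence, from state $(e,m)$, either $B=3R$ or $B\le c_m+1$. So $G_t(y)$ does not depend on $y\in(c_m+1,3R)$.

We show by backward induction that its mean on this range lies in $[0,1]$, given any move.

- The mean is 1 after an error with $e=1$, and 0 after the other error or an idle move.
- After a high move, it is $p(1+\mu)-(1-p)=0$.
- After a low move, it is half the corresponding mean in the next period.

Since $c_t=c_{t+1}+2$, we get $\mu\in[0,1]$ and $p\in[\frac13,\frac12]$. The low and high moves thus have total probability at most $\frac4{20}+\frac6{20}=\frac12$. The season continues with probability at most $\frac2{20}+\frac2{20}=\frac15$.

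(b) We claim that, given the state $(e,m)$ in period $t$,
$$E[P(s_t)G_t(c_t)]=\tfrac e2P(0),\tag{6}$$
where $P$ has degree at most $k$ if $t<n$, and is constant if $t=n$. An error has $G_t(c_t)=e$ and contributes $\frac e2P(s^\circ)$. Idle and high moves contribute zero. This settles $t=n$.

Now let $t<n$, and consider a low move that continues with sign $e'$. The only value that $B$ could take between $c_{t+1}$ and $c_t$ is $c_t-1=c_{t+1}+1$. This would require an error in period $t$, or a later state with index $t+1$. Neither occurs, because all later indices equal $m\le t$ or are at least $t+2$.

Hence $G_{t+1}(c_t)=G_{t+1}(c_{t+1})$, which has mean $e'/2$ by induction. Given the low move, $G_t(c_t)$ thus has mean $e'/4$. The low moves together contribute $\int P\,d\lambda^-$, and (6) follows.

Let $e_t$ denote the sign in period $t$. For $t<n$, the definition of the moves also gives, conditionally on the state,
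$$E[P(s_t)e_{t+1}\mathbf 1\{\tau>t\}]=2\int P\,d\lambda^--2\int P\,d\lambda^+=0 .\tag{7}$$
To obtain (b), condition on the history up to the state in period $t$ and apply (6). Then apply (7) in period $t-1$, or use $Ee_1=0$ if $t=1$.

(c) The marginal cost $\gamma_t$ vanishes on $[1,c_t-1]$ after an error with $e=1$. It vanishes on $[c_m+\frac54,3R]$ after an error with $e=-1$, and on $[1,3R]$ after an idle move. This proves the optimality claim for these moves.

For the others, we show by backward induction that, after every move from state $(e,m)$:

- (i) $\gamma_t(y)\le0$ for $y\le c_n-1$;
- (ii) $\gamma_t(y)=E[G_t(y)\mid\text{move}]\ge0$ for $c_m+2-\frac t{4n}\le y\le3R-1$.

Both are immediate for errors and idle moves.

After a low move, (1) gives $\gamma_t(y)=\frac12E[\gamma_{t+1}^+(y-D_t)\mid\tau>t]$ on $[1,3R]$. This yields (ii). It also shows that $\gamma_t=0$ on $[1,c_n-1]$, which gives (i). Optimality follows because $c_t+s_t\in[2,c_n-2]$.

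After a high move, statement (ii) for the next period gives $\gamma_t(y)=2p-1+p\mu=0$ on $[c_t,3R-1]$. This yields (i), (ii) and optimality.

Finally, with probability $1/4$, the first move is an error with $e=-1$. Then $\gamma_1=-1$ on $[c_1,c_1+1]$, so the level $c_1$ loses at least one. ∎

### C.4 Proof of Lemma 6.3

We have $j!H_j(\xi)=E(\xi+\mathrm iZ)^j$ for a standard normal $Z$. Hence $|\tilde H_j|\le(4k)^j$ on $[-k,k]$ for $j\le k$. The entries of $\mathbf a$ are at most $320k^5$ in absolute value, so for large $k$,
$$|\tilde Q|\le\sum_{j\le k}(1280k^8)^j\le k^{9k}.$$
Also, $\tilde Q$ has mean one in $\xi$. The common part is therefore a positive measure of mass $1-\rho$, and $(\tau,B)$ has the same law under $P_v$ as under $P_0$.

Let $f$ be a bounded function of $\xi_1,\dots,\xi_t$. Integrating $f\cdot(1-\rho\tilde Q)$ over $\xi$ leaves a polynomial of degree at most $k$ in $s_1,\dots,s_{\min\{t,n-1\}}$. By Lemma 6.2(b), $G_t(c_t)$ therefore has mean zero in the common part, given the information in period $t$.

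We claim that, in the common part,
$$\gamma_t(y)=E\big[\tau-t+\operatorname{sign}(y-D_t-\dots-D_\tau)\mid\mathcal F_t\big]\ge0\qquad\text{for }y\ge c_t-\tfrac14 .$$
The expression inside the expectation is nondecreasing in $y$. It equals $G_t(c_t)$ when $|y-c_t|\le\frac14$, because $|B-c_t|\ge1$ and the total noise is at most $\frac14$. This gives the inequality. The equality follows from (1) by backward induction, since a continuing season leaves at least $c_{t+1}-\frac14$ units.

Thus every level within $\frac14$ of $c_t$ is optimal in the common part. The same argument applies under $P_0$, so its optimal cost is $J_0$.

Together with Lemma 6.2(c), this shows that $c_t+\xi_t/(4k)$ is optimal in both parts. This level equals $\langle\theta,x_t\rangle$ with $\theta=3\sqrt d\,(1,v/(4k))$. For large $k$, we have $\|x_t\|\le1$, $\|\theta\|\le K$ and $D_t\le K$. The levels $c_t$ cost $J_0$ under $P_v$, and they have regret at least $\rho/4$ by Lemma 6.2(c). ∎

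### C.5 Proof of Lemma 6.4

Write $\xi_t=\langle v,\tilde x_t\rangle$, and define
$$\ell_v=\rho\,E\Big[\sum_{|\alpha|>k}\mathbf a^\alpha\prod_{t<n}H_{\alpha_t}(\xi_t)\Bigm|\tau,B\Big],$$
where the expectation is over $\mathbf a$. The sum over all $\alpha$ is the likelihood ratio of a Gaussian shifted by $\mathbf a$. Hence the signed measure $(1+\ell_v)P_0$ is obtained from $P_v$ by three changes.

1. We remove the shift of $\xi_n$ in the rare part. This matters with probability at most $5^{1-n}$.
2. We remove the conditioning on each $\xi_t^\perp$, which excluded probability at most $e^{-d/2}$.
3. We replace each signed measure $\tilde H_j\mathcal N_k$, including $j=0$, by $H_j$ times the standard normal law. Since $EH_j(Z)^2\le1$, the Cauchy–Schwarz inequality bounds each such change by $O(e^{-k^2/4})$ in total variation. It also bounds the total variation of each new factor by one.

Since $\rho\sum_{|\alpha|\le k}|\mathbf a^\alpha|\le1$, these changes total $O(ne^{-k^2/4})$. For large $k$, this is at most $\vartheta/2$.

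Hermite orthogonality gives
$$E_0[\ell_v\ell_{v'}]=\rho^2\,E\sum_{j>k}\frac{\big(\langle v,v'\rangle\langle\mathbf a,\mathbf a'\rangle\big)^j}{j!},$$
where $\mathbf a$ and $\mathbf a'$ are conditionally independent copies given $(\tau,B)$. For large $k$, we have $|\langle\mathbf a,\mathbf a'\rangle|\le k^{13}\le d^{1/8}$.

Hoeffding's inequality for random sign vectors gives a set $\mathcal V$ of $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors with $|\langle v,v'\rangle|\le d^{-1/4}$ for $v\ne v'$. The Gram matrix of $(\ell_v)_{v\in\mathcal V}$ then has diagonal entries at most $\exp(d^{1/8})$. Its other entries are at most $d^{-k/8}=\vartheta^4$ in absolute value. For large $k$, its largest eigenvalue is therefore at most $2|\mathcal V|\vartheta^4$.

If $|f|\le1$, it follows that $\sum_v(E_0[f\ell_v])^2\le2|\mathcal V|\vartheta^4$. Hence $|E_0[f\ell_v]|>\vartheta/2$ for at most a fraction $8\vartheta^2$ of $\mathcal V$. For every other $v$, we have $|E_vf-E_0f|\le\vartheta$. ∎
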